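# Bond Dimension Controls Feature Dimension in Rotated Continuous Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor network generative models handle continuous data by attaching a feature map to each variable, and little is known about which features are needed or how many. We answer both questions for data that are also simple in a second, rotated coordinate system. Suppose a wavefunction is close to a matrix product state of bond dimension $\chi$ in two generically related frames, with arbitrary square-integrable features. We prove that its features can be replaced by $\exp((\log\chi)^{2+o(1)})$ Gaussian wave packets per site. No smoothness is assumed. The exponent 2 is optimal for two variables, and no bound of any kind holds when the rotation has algebraic entries. A companion theorem for rotated product densities applies to every Born machine, whatever its phases. Both results follow from an inverse theorem that extends the Darmois–Skitovich characterization of Gaussians from nearly perfect overlap to arbitrarily small overlap.

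## I. Introduction

Matrix product states (MPS) make tractable generative models because their marginals can be computed, and their samples drawn, exactly. Meiburg et al. [1] extended these models to continuous data by expanding each variable in $D$ feature functions. The resulting model has two resources, the bond dimension $\chi$ and the feature map.

Entanglement theory explains what $\chi$ measures, but there is no comparable account of the features. The authors of [1] close by asking how features should be chosen, whether more expressive families would help, and whether some principle governs $D$ as area laws govern $\chi$. Their first benchmark suggests where to look. It is a product distribution presented to the model in randomly rotated coordinates, and its loss saturates unless $\chi$ and $D$ are increased together.

Rotations are special because a product of equal-width Gaussians is a product in every orthonormal frame. The Darmois–Skitovich theorem [3] says that nothing else is a product in two mixed frames. That theorem concerns bond dimension one and zero error. For modeling, the relevant regime has large bond dimension and fixed error, where the target may have only a tiny overlap with any product state.

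In this paper, we show that Gaussians also govern this regime, provided the rotation is transcendental. Any overlap between product states in the two frames forces an overlap with a Gaussian. As a consequence, for a target that is compressible in two generically related frames, every feature map, however it was learned, can be replaced by a quasi-polynomial number of Gaussians. Explicit examples show that neither the quasi-polynomial growth nor the arithmetic hypothesis can be removed.

## II. Background

### A. Continuous-valued MPS

A continuous-valued MPS in the frame $\mathbf x=(x_1,\dots,x_N)$, with $N\ge2$, is a function

$$\Phi(\mathbf x)=A^{(1)}(x_1)A^{(2)}(x_2)\cdots A^{(N)}(x_N).$$

The factors are matrices of size at most $\chi\times\chi$ with entries in $L^2(\mathbb R)$, the first being a row and the last a column. Across the cut separating one site from all the others, $\Phi$ has Schmidt rank at most $\chi^2$. If $\|\Phi\|=1$, the associated Born machine has density $|\Phi|^2$.

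A *Gaussian* is a unit vector in $L^2(\mathbb R)$ proportional to $\exp(-at^2+bt)$, where $a,b\in\mathbb C$ and $\operatorname{Re}a>0$. An MPS has *$D$ Gaussian features per site* if the entries of each $A^{(i)}$ lie in the span of $D$ Gaussians, which may depend on $i$. Orthonormalizing them gives an isometric feature map in the sense of [1].

### B. Rotated Frames

A second frame is given by $\mathbf y=R\mathbf x$ with $R\in O(N)$. For $N=2$ we write

$$y_1=cx_1+sx_2,\qquad y_2=-sx_1+cx_2,\qquad c^2+s^2=1,\quad cs\ne0.$$

In quantum optics this is a beam splitter of transmissivity $\lambda=c^2$. Our bounds depend on $\lambda$ through

$$\mu_\lambda(n)=\min\Big\{|p(\lambda)|:\ 0\neq p\in\mathbb Z[t],\ \deg p\le n,\ \max_{|t|=1}|p(t)|\le e^n\Big\}.$$

The minimum is over a finite set, so $0<\mu_\lambda(n)\le1$ when $\lambda$ is transcendental. For almost every $\lambda$ it is at least $\exp(-C_\lambda n^2)$ for all $n\ge1$ (Lemma 3).

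### C. Related Work

The approximation bounds of [1], and those for neural features in [2], start from smoothness of the target. Rank bounds for Gaussian densities appear in [4]. These are sufficient conditions for efficient approximation, whereas we derive necessary ones.

Quantum versions of the Darmois–Skitovich theorem treat outputs that are products or nearly products [5, 6]. Eisner and Tao [7] describe near-extremizers of the related Gowers norm on $\mathbb R$. Far from the extremizers, Gaussians are no longer the only examples. Theta functions have finite rank after a rotation by $45^\circ$ [8], and grid states [9] are their physical counterpart. To our knowledge, no earlier result recovers Gaussian structure from small overlap at any angle.

Our passage from phase-space correlations to additive structure follows the strategy of Gowers [10], which has also been applied to stabilizer states [11]. The arithmetic step is a continuous analogue of the problem of sums of transcendental dilates of finite sets. That problem was introduced by Konyagin and Łaba [12], attacked with Freiman's theorem by Sanders [13], and solved by Conlon and Lim [14]. Their results concern cardinality. We need a statement about Lebesgue measure, where ellipses are nearly invariant under every fixed dilation and must be separated from the discrete part of a set. Our extremal example adapts the progressions used in [12, 14].

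## III. An Inverse Theorem for Rotated Product States

For $f,g\in L^2(\mathbb R)$, define

$$\mathcal O(f,g)=\sup_{\|F\|=\|G\|=1}\left|\int_{\mathbb R^2}\overline{f(x_1)F(x_2)}\,g(y_1)G(y_2)\,d\mathbf x\right|.$$

This is the largest overlap between two product states, one in each frame, whose first factors are $f$ and $g$.

**Theorem 1.** *For every $\alpha>0$ there is a constant $C$ with the following property. Let $\lambda=c^2$ be transcendental, let $K\ge1/|cs|$, and put $L=C(\log K)^{1+\alpha}$. If unit vectors $f,g$ satisfy $\mathcal O(f,g)\ge1/K$, then some Gaussian $\gamma$ satisfies*

$$|\langle\gamma,f\rangle|\ge\frac1{M(K)},\qquad M(K)=\frac{e^{L^2}}{\mu_\lambda(L)}.$$

*In particular, $M(K)\le\exp((\log K)^{2+o(1)})$ can be achieved for almost every angle.*

The proof is given in Appendices A and B. The overlap forces $f$ to be approximately preserved by a structured set $Q$ of phase-space displacements. Passing to the other frame and back shows that $Q$ is approximately invariant under dilation by $\lambda$. A long discrete part of $Q$ would then produce an integer polynomial that nearly vanishes at $\lambda$. Hence $Q$ is essentially an ellipse, and an ellipse determines a Gaussian.

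Theorem 1 also bounds the entanglement created by a beam splitter. Suppose one pure input has fidelity at most $e^{-W}$ with every Gaussian. Then for almost every transmissivity, and for any pure second input, the output has entanglement min-entropy at least $W^{1/2-o(1)}$.

## IV. Universality of Gaussian Features

The inverse theorem can be applied to all the features of an MPS at once.

**Theorem 2.** *Let $R\in O(N)$ have a transcendental entry in each column. For every $\chi\ge1$ and $0<\varepsilon<1$ there is $D=D(R,\chi,\varepsilon)$ with the following property. Let $\Phi$ and $\Psi$ be unit-norm MPS of bond dimension $\chi$ in the frames $\mathbf x$ and $\mathbf y$, with arbitrary features. Then there is an MPS $\Phi'$ in the frame $\mathbf x$, with bond dimension $\chi$ and $D$ Gaussian features per site, such that*

$$\|\Phi-\Phi'\|\le\sqrt N\,\|\Phi-\Psi\|+\varepsilon.$$

*If $R$ is Haar-random, $\alpha>0$ and $0<\beta<1$, then with probability at least $1-\beta$ one may take, for all $\chi$ and $\varepsilon$,*

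$$D\le\exp\!\Big(C_\alpha\Big[\log\frac{N\chi}{\varepsilon\beta}\Big]^{2+\alpha}\Big).\tag{1}$$

The states may be chosen after $R$. The bound involves no length scale, tail condition or derivative of the target. The proof is in Appendix C.

A Born machine only has to match a density, so it is free to choose its phases. For rotated product distributions, this freedom does not change the conclusion.

**Theorem 3.** *Let $R,\chi,\varepsilon$ be as in Theorem 2. There is $D=D(R,\chi,\varepsilon)$, again obeying (1) for Haar-random $R$, with the following property. Let $P(\mathbf x)=\prod_ip_i(x_i)$ be a product density, and let $\tilde P$ be any Born machine of bond dimension $\chi$ in the frame $\mathbf y$. Then each $p_i$ lies within $L^1$ distance*

$$9\|P-\tilde P\|_1+\varepsilon$$

*of a linear combination of $D$ Gaussians.*

The proof, also in Appendix C, uses only the rank of $\tilde P$, so it covers hidden Markov models and locally purified states as well. For a fixed generic rotation and fixed accuracy, a source that needs $D$ Gaussians therefore forces $\chi\ge\exp((\log D)^{1/2-o(1)})$.

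## V. Optimality

Fix $\delta>0$. We say that *$D$ Gaussians fail for $(R,\chi)$* if some unit product state $\Phi$ in the frame $\mathbf x$ has both of the following properties:

- It is within $\delta$ of a unit MPS of bond dimension $\chi$ in the frame $\mathbf y$.
- It is at distance at least $\sqrt3/2$ from every MPS in the frame $\mathbf x$ with $D$ Gaussian features per site.

**Theorem 4.**

*(a) If all entries of $R\in O(N)$ are algebraic, there is $\chi$ such that $D$ Gaussians fail for $(R,\chi)$ for every $D$.*

*(b) If $N=2$ and $\lambda$ is transcendental, then $\lfloor\exp((\log\chi)^2/40)\rfloor$ Gaussians fail for $(R,\chi)$ for all sufficiently large $\chi$.*

The examples, constructed in Appendix D, are combs of narrow peaks placed on a multidimensional arithmetic progression. For two variables the picture is thus complete up to the $o(1)$ in the exponent. A bound exists exactly when $\lambda$ is transcendental, and its order is $\exp((\log\chi)^{2+o(1)})$ for almost every $\lambda$.

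## VI. Conclusions

For targets that are compressible in two generically related frames, the bond dimension determines both a sufficient family of features and a sufficient number of them. This family is the Gaussian wave packets, and learned features can save at most a quasi-polynomial factor over it.

We have proved the exponent 2 optimal only for $N=2$, and it may be smaller when more variables are mixed. We also leave open whether Theorem 3 extends from product densities to densities of bounded rank.

## Appendix A: Sets That Are Nearly Invariant under a Dilation

Throughout the appendices, $|X|$ denotes Lebesgue measure, or cardinality when $X$ is finite. The constant $C$ may change from line to line and depends at most on $\alpha$.

### 1. Additive Combinatorics Preliminaries

A *progression* of dimension $d$ is specified by a Euclidean norm on $\mathbb R^d\times\mathbb R^2$. It consists of the compact symmetric sets

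$$Q_t=\{z\in\mathbb R^2:\ \|(n,z)\|\le t\text{ for some }n\in\mathbb Z^d\}.$$

We have $Q_t+Q_u\subseteq Q_{t+u}$. For $u\le t$, the set $Q_t$ is covered by $(3t/u)^{d+2}$ translates of $Q_u$. To see this, take a maximal $u$-separated subset of the $t$-ball in $\mathbb Z^d\times\mathbb R^2$. This argument works for any norm.

We use two known theorems about a finite set $X\subset\mathbb Z^2$, with $K\ge2$.

- **Balog–Szemerédi–Gowers** [15]. If $x_1-x_2=x_3-x_4$ has at least $|X|^3/K$ solutions in $X$, then some $X'\subseteq X$ has $|X'|\ge K^{-C}|X|$ and $|X'+X'|\le K^C|X'|$.
- **Freiman–Ruzsa, with Raghavan's bounds** [16]. Suppose $|X+X|\le K|X|$, and let $L=C(\log K)^{1+\alpha}$. Then $X$ is covered by $e^L$ translates of a set $\omega(B\cap\mathbb Z^d)$ of size at most $e^L|X|$. Here $d\le L$, the body $B$ is convex and symmetric, and $\omega$ is a homomorphism.

Sanders [17] proves the second statement with exponent $3+\alpha$. Using his version instead gives Theorems 1–3 with the final exponent $2+\alpha$ replaced by 19.

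**Lemma 1.** *Let $S\subset\mathbb R^2$ be compact with $|S|>0$, and suppose $\|1_S*1_{-S}\|_2^2\ge|S|^3/K$ with $K\ge2$. Put $L=C(\log K)^{1+\alpha}$. Then there are a progression $Q$ and a point $z_0$ such that*

$$(d+2)\log(d+2)\le L,\qquad|Q_1|\le e^L|S|,\qquad|S\cap(z_0+Q_1)|\ge e^{-L}|S|.$$

*Proof.* Tile the plane by squares of side $\theta$, and let $X\subset\theta\mathbb Z^2$ index those that meet $S$. Their union $S^\theta$ satisfies $|S^\theta\setminus S|\to0$ as $\theta\to0$.

An additive quadruple in $S$ gives a solution in $X$ of $x_1-x_2-x_3+x_4=e$, with $e\in\theta\{-1,0,1\}^2$. By Cauchy–Schwarz, $e=0$ has the most solutions. For small $\theta$, it therefore has at least $|X|^3/(CK)$ of them.

Apply the two theorems with $\alpha/2$, and put $L'=C(\log K)^{1+\alpha/2}$. We obtain a set $\omega(B\cap\mathbb Z^d)+[-\theta,\theta]^2$ of measure at most $e^{L'}|S|$, with $d\le L'$. One of its translates meets $S^\theta$ in measure at least $2e^{-L'}|S|$, and so meets $S$ in at least half that amount when $\theta$ is small.

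This set is $Q_1$ for the norm $\max(\|n\|_B,\ \|z-\omega(n)\|_\infty/\theta)$. By John's theorem, there is a smaller Euclidean norm within a factor $\sqrt{d+2}$ of this one. Passing to it enlarges $|Q_1|$ by a factor at most $(3\sqrt{d+2})^{d+2}$, which $L$ absorbs. ∎

### 2. The Dilation Lemma

**Lemma 2.** *Let $0<\lambda<1$ be transcendental, let $Q$ be a progression of dimension $d$, and let $L\ge(d+2)\log(d+2)$. Suppose that*

$$|Q_1\cap\lambda^{-1}Q_1|\ge e^{-L}|Q_1|.$$

*Then $Q_1$ is covered by $e^{CL^2}$ translates of an ellipse of area at most $e^{CL^2}|Q_1|/\mu_\lambda(CL)$.*

*Proof.* Write $X\lesssim Y$ for $X\le e^{CL}Y$. This absorbs all factors $(Cd+C)^{Cd+C}$. After two preparatory steps, we encode the dilation as a rational linear relation, extract a linear map from it, and examine the characteristic polynomial of that map.

**(a) Remove short relations.** Suppose a nonzero $n\in\mathbb Z^d$ has $\|(n,0)\|\le1$. Take $n$ primitive and quotient by the line through $(n,0)$. This gives a progression $\bar Q$ of dimension $d-1$. Rounding the coefficient of $n$ shows that $Q_t\subseteq\bar Q_t\subseteq Q_{t+1}$.

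After at most $d$ such steps, $Q_1$ has been replaced by a superset of measure $\lesssim|Q_1|$. We may therefore assume

$$\|(n,0)\|>1\qquad\text{for all }0\ne n\in\mathbb Z^d.\tag{A1}$$

**(b) Introduce covolumes.** We use two elementary rules. First, the covolume of a lattice is the covolume of its intersection with a rational subspace times the covolume of its image in the quotient norm. Second, suppose an isomorphism of Jacobian $J$ maps a lattice of covolume $w$ onto an index-$I$ sublattice of a lattice of covolume $w'$. Then $Jw=Iw'$. Contractions have $J\le1$.

For a rational subspace $U\subseteq\mathbb R^d$, let $\kappa(U)$ be the covolume of $(U\cap\mathbb Z^d)\times\{0\}$, with $\kappa(0)=1$. Let $v(U)$ be the covolume of $(U\cap\mathbb Z^d)\times\mathbb Z^2$. The ellipse

$$E_U=\{z:\ \|(n,z)\|\le1\text{ for some }n\in U\}$$

has area $\pi\kappa(U)/v(U)$. We claim that every rational $U$ satisfies

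$$\kappa(U)\gtrsim1,\qquad|Q_1|\ge|Q_1\cap E_U|\gtrsim1/v(U).\tag{A2}$$

The first bound follows from (A1) and Minkowski's theorem. For the second, give $\Gamma=(U\cap\mathbb Z^d)\times\mathbb R^2$ the product of counting and Lebesgue measure. Let $B_t$ be the ball of radius $t$ in $U\times\mathbb R^2$. As $x$ ranges over the compact quotient by $\Gamma$, the average measure of $\Gamma\cap(x+B_{1/4})$ is $\operatorname{vol}(B_{1/4})/v(U)$. Choosing a good $x$ and subtracting one point of the intersection, we find that $\Gamma\cap B_{1/2}$ has measure $\gtrsim1/v(U)$. By (A1), this set projects injectively into $Q_1\cap E_U$. This proves (A2).

On $\mathbb R^d\times\mathbb R^d\times\mathbb R^2$, use the norm

$$\|(n,n',z)\|^2=\|(n,z)\|^2+\|(n',\lambda z)\|^2,$$

and define $\kappa(\mathcal S)$ and $v(\mathcal S)$ in the same way for rational $\mathcal S\subseteq\mathbb R^d\times\mathbb R^d$. The maps

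$$\pi_1(n,n',z)=(n,z),\qquad\pi_2(n,n',z)=(n',\lambda z)$$

are contractions. The kernel of either map on $\mathcal S\times\mathbb R^2$ is isometric, together with its lattice, to some $U\times\{0\}$. It therefore has covolume $\gtrsim1$. Writing $\mathrm{pr}_1,\mathrm{pr}_2$ for the two projections to $\mathbb R^d$, we obtain

$$v(\mathrm{pr}_1\mathcal S)\lesssim v(\mathcal S),\qquad\kappa(\mathrm{pr}_2\mathcal S)\lesssim\kappa(\mathcal S).\tag{A3}$$

**(c) Encode the dilation.** Let $\Sigma$ be the set of $(n,n',z)\in\mathbb Z^{2d}\times\mathbb R^2$ with $\|(n,z)\|\le1$ and $\|(n',\lambda z)\|\le1$. Its measure is at least $|Q_1\cap\lambda^{-1}Q_1|\gtrsim|Q_1|$. From now on, $\mathcal S$ denotes the span of the pairs $(n,n')$ occurring in $\Sigma$.

Choose at most $2d$ points of $\Sigma$ whose pairs form a basis of $\mathcal S$. Rounding coefficients shows that every point of $\mathcal S\times\mathbb R^2$ is within $2\sqrt2\,d$ of the group $(\mathcal S\cap\mathbb Z^{2d})\times\mathbb R^2$. Every ball of radius $\sqrt2(2d+1)$ in $\mathcal S\times\mathbb R^2$ thus contains a translate of $\Sigma$ by an element of this group. Averaging over the center as in (b) gives

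$$v(\mathcal S)\lesssim1/|Q_1|.\tag{A4}$$

**(d) Make the relation everywhere defined.** Put $U_0=\mathbb R^d$ and

$$\mathcal S_j=\{(n,n')\in\mathcal S:\ n'\in U_j\},\qquad U_{j+1}=\mathrm{pr}_1\mathcal S_j.$$

These subspaces decrease with $j$. Let $U'=U_j+\mathrm{pr}_2\mathcal S$. The map $\pi_2$ induces a bijective contraction

$$(\mathcal S\times\mathbb R^2)/(\mathcal S_j\times\mathbb R^2)\longrightarrow(U'\times\mathbb R^2)/(U_j\times\mathbb R^2),$$

which sends lattice into lattice. Hence $v(\mathcal S)/v(\mathcal S_j)\ge v(U')/v(U_j)$. By (A2) and (A4), $v(\mathcal S)\lesssim v(U')$. Together with (A3), this gives

$$v(U_{j+1})\lesssim v(\mathcal S_j)\lesssim v(U_j).$$

Also $v(U_1)\lesssim v(\mathcal S)\lesssim1/|Q_1|$. For some $1\le j\le d+1$ we have $U_{j+1}=U_j$. With $U=U_j$ and $\mathcal T=\mathcal S_j$, we conclude that

$$\mathcal T\subseteq U\times U,\qquad\mathrm{pr}_1\mathcal T=U,\qquad v(\mathcal T)\lesssim v(U)\le e^{CL^2}/|Q_1|.\tag{A5}$$

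**(e) Make the relation single-valued.** For rational $Z\subseteq U$, put $\mathcal T_Z=\{(n,n')\in\mathcal T:n\in Z\}$. The map $\pi_1$ induces a bijective contraction from $(\mathcal T\times\mathbb R^2)/(\mathcal T_0\times\{0\})$ to $U\times\mathbb R^2$. Let $J$ be its Jacobian and $I$ the index of the image lattice. Then

$$\kappa(\mathcal T_0)\,I/J=v(\mathcal T)/v(U)\lesssim1.$$

Restrict this map to the preimage of $Z\times\{0\}$. The index of the restriction is at most $I$. Its Jacobian is at least $J$, because all singular values are at most one. Therefore $\kappa(\mathcal T_Z)\le\kappa(\mathcal T_0)\kappa(Z)I/J\lesssim\kappa(Z)$, and (A3) gives

$$\kappa(\mathrm{pr}_2\mathcal T_Z)\lesssim\kappa(Z).$$

The sequence $Z_0=0$, $Z_{j+1}=\mathrm{pr}_2\mathcal T_{Z_j}$ increases and stabilizes within $d$ steps. Its limit $Z$ satisfies

$$\mathrm{pr}_2\mathcal T_Z=Z,\qquad\kappa(Z)\le e^{CL^2}.\tag{A6}$$

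**(f) Use transcendence.** The two projections induce maps $X,Y:\mathcal T/\mathcal T_Z\to U/Z$. In lattice bases these are integer matrices, and $X$ is nonsingular. Thus

$$p(t)=\det(tX-Y)$$

is a nonzero integer polynomial of degree at most $d$. If $U=Z$, we take $p=1$.

Give the source the quotient norm of $(\mathcal T\times\mathbb R^2)/(\mathcal T_Z\times\mathbb R^2)$. By (A3) and (A5), its lattice has covolume

$$v(\mathcal T)/v(\mathcal T_Z)\lesssim v(U)/v(Z).$$

We now use two different norms on the target.

First take the quotient norm of $(U\times\mathbb R^2)/(Z\times\mathbb R^2)$. The target lattice has covolume $v(U)/v(Z)$, and $X$ and $Y$ are contractions. Hence $|p(t)|\lesssim1$ for complex $t$ with $|t|=1$. It follows that $|p(\lambda)|\ge\mu_\lambda(CL)$.

Next take the quotient norm of $(U\times\{0\})/(Z\times\{0\})$, for which the target lattice has covolume $\kappa(U)/\kappa(Z)$. Since

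$$(\lambda\pi_1-\pi_2)(n,n',z)=(\lambda n-n',0),$$

the map $\lambda X-Y$ has norm at most 2 for this choice too. Therefore $|p(\lambda)|\,\kappa(U)/\kappa(Z)\lesssim v(U)/v(Z)$. Using (A2) and (A6), we obtain

$$|E_U|=\frac{\pi\kappa(U)}{v(U)}\lesssim\frac{\kappa(Z)}{v(Z)\,|p(\lambda)|}\le\frac{e^{CL^2}|Q_1|}{\mu_\lambda(CL)}.$$

Finally, $H=Q_1\cap E_U$ has measure at least $e^{-CL^2}|Q_1|$ by (A2) and (A5). Choose a maximal disjoint family of translates $z+H$ with $z\in Q_1$. They lie in $Q_2$, so there are at most $e^{CL^2}$ of them. By maximality, the corresponding translates of $H-H\subseteq2E_U$ cover $Q_1$. ∎

### 3. Generic Angles

That $\mu_\lambda(n)\ge e^{-C_\lambda n^2}$ almost everywhere is classical [18]. We include a proof with the uniformity needed for (1).

**Lemma 3.** *For $J\ge2$ there is a countable family of intervals, whose lengths $\ell$ satisfy $\sum\sqrt\ell\le CJ^{-1/2}$, outside which*

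$$\mu_\lambda(n)\ge\exp\big(-Cn(n+\log J)\big)\qquad\text{for all }n\ge1.$$

*Proof.* For a nonconstant irreducible $q\in\mathbb Z[t]$ of degree $k$ and Mahler measure $m$, put $\sigma(q)=k+\log m$. Its coefficients are at most $e^{\sigma(q)}$ in absolute value. So the polynomials with $\sigma(q)\le T$ have at most $e^{CT^2}$ roots in total. For each integer $T\ge1$, discard the real numbers within $J^{-1}e^{-C'T^2}$ of these roots. A large absolute constant $C'$ gives the required sum of lengths.

Let $\lambda$ be a remaining point, and let $\zeta$ be the root of $q$ nearest to it. Then $|q(\lambda)|\ge2^{-k}|\lambda-\zeta|\,|q'(\zeta)|$. The resultant of $q$ and $q'$ is a nonzero integer, which gives $|q'(\zeta)|\ge(k2^km^2)^{-(k-1)}$. Hence $|q(\lambda)|\ge J^{-1}e^{-C\sigma(q)^2}$.

A polynomial in the definition of $\mu_\lambda(n)$ has at most $n$ nonconstant irreducible factors, and their values of $\sigma$ sum to at most $2n$. Multiplying the bounds proves the lemma. ∎

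## Appendix B: Proof of the Inverse Theorem

### 1. Phase-Space Preliminaries

For $z=(q,p)\in\mathbb R^2$, define

$$W(z)f(t)=e^{2\pi ip(t-q/2)}f(t-q),\qquad V_f(z)=\langle f,W(z)f\rangle.$$

The operators $W(z)$ are unitary, and $W(z)W(z')$ equals $W(z+z')$ up to a phase. Their matrix coefficients are continuous and vanish at infinity. We use the standard identities [19]

$$\int|\langle u,W(z)v\rangle|^2dz=\|u\|^2\|v\|^2,\qquad\int|\langle u,W(z)v\rangle|^4dz=\int|V_u|^2|V_v|^2.\tag{B1}$$

We also use the Weyl expansion $\langle u,\rho v\rangle=\int\overline{\operatorname{tr}\rho W(z)}\,\langle u,W(z)v\rangle\,dz$ of a self-adjoint trace-class operator $\rho$.

Let $\rho$ be the reduced operator of $g(y_1)G(y_2)$ on the variable $x_1$. Then $\mathcal O(f,g)^2=\sup_G\langle f,\rho f\rangle$. Displacing $x_1$ by $z$ displaces $y_1$ by $cz$ and $y_2$ by $-sz$, so $\operatorname{tr}\rho W(z)=V_g(cz)V_G(-sz)$. Consequently,

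$$|\langle u,\rho v\rangle|\le\int|V_g(cz)|\,|V_G(sz)|\,|\langle u,W(z)v\rangle|\,dz.\tag{B2}$$

The same statements hold with the two frames exchanged.

**Lemma 4.** *Let $f,g$ be unit vectors with $\mathcal O(f,g)\ge1/K$, where $K\ge1/|cs|$. Put $L=C(\log K)^{1+\alpha}$. Then there exist:*

- *a progression $Q$ with $(d+2)\log(d+2)\le L$ and $|Q_1|\le e^L$;*
- *a compact subset $A$ of a translate of $Q_1$, with $|A|\ge e^{-L}$;*
- *a measurable phase $\varphi$ such that $h=\int_A\varphi(z)W(z)f\,dz$ has $\mathcal O(h,g)\ge e^{-L}$.*

*Moreover, every measurable $A_0\subseteq A$ satisfies*

$$\iint_{A_0\times A_0}|V_f(z-z')|\,dz\,dz'\ge e^{-L}|A_0|^2.\tag{B3}$$

*Proof.* Choose a unit $G$ with $\langle f,\rho f\rangle\ge\eta:=1/(2K^2)$, and put $u=\rho f$. Then $\|u\|\le1$ and $\langle u,\rho f\rangle\ge\eta^2$. Define the compact set

$$S=\{z:\ |\langle u,W(z)f\rangle|\ge\tau\},\qquad\tau=|cs|\eta^2/2.$$

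By (B1), $\int|V_g(cz)||V_G(sz)|\,dz\le1/|cs|$. The complement of $S$ therefore contributes at most $\eta^2/2$ to (B2) with $v=f$. The integrand is at most one, so $|S|\ge\eta^2/2$. Also $|S|\le\tau^{-2}$ by (B1).

Choose $\varphi$ so that $\langle u,\varphi(z)W(z)f\rangle\ge\tau$ on $S$. For measurable $A_0\subseteq S$,

$$\tau^2|A_0|^2\le\Big\|\int_{A_0}\varphi(z)W(z)f\,dz\Big\|^2\le\iint_{A_0\times A_0}|V_f(z-z')|\,dz\,dz'.$$

This gives (B3). For $A_0=S$, the right side is at most $\|1_S*1_{-S}\|_2$, since $\|V_f\|_2=1$. Thus Lemma 1 applies with $K^C$ in place of $K$. Take $A=S\cap(z_0+Q_1)$. Then

$$\tau|A|\le|\langle\rho f,h\rangle|\le\langle h,\rho h\rangle^{1/2}\le\mathcal O(h,g),$$

which completes the proof. ∎

### 2. Proof of Theorem 1

**(a) Localize both vectors.** Apply Lemma 4 to obtain $Q,A,h$. Since $e^{-L}\le\|h\|\le e^L$, we can apply it again to $g$ and $h/\|h\|$, with the frames exchanged and $e^{2L}$ in place of $K$. This gives $Q',A'$ and $h'=\int_{A'}\varphi'(z)W(z)g\,dz$.

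The exponent $1+\alpha$ has become $(1+\alpha)^2$. As $\alpha$ is arbitrary, we rename it and use one value $L=C(\log K)^{1+\alpha}$ for both applications. In particular, $\mathcal O(h,h')\ge e^{-CL}$.

**(b) Show that $Q$ is nearly invariant under $\lambda$.** By (B2) and Cauchy–Schwarz,

$$\int|V_h(z)|^2|V_{h'}(cz)|^2dz\ge s^2\,\mathcal O(h,h')^4\ge e^{-CL}.\tag{B4}$$

Expanding $h$ gives $|V_h|\le|A|\,(1_{Q_2}*|V_f|)$, and hence

$$|V_h|^2\le e^{CL}\,(1_{Q_2}*|V_f|^2).$$

The analogous bound holds for $h'$. Since $|V_f|^2$ and $|V_g|^2$ are probability densities, (B4) shows that some translate of $Q_2$ meets some translate of $c^{-1}Q'_2$ in measure at least $e^{-CL}$. Subtracting a point of the intersection gives the first bound below. Exchanging the frames and dilating by $c^{-1}$ gives the second:

$$|X|,|Y|\ge e^{-CL},\qquad X=Q_4\cap c^{-1}Q'_4,\qquad Y=c^{-1}Q'_4\cap c^{-2}Q_4.$$

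Now $X-Y\subseteq c^{-1}Q'_8$ has measure at most $e^{CL}$, while $\int|X\cap(z+Y)|\,dz=|X||Y|$. So some $X\cap(z+Y)$ has measure at least $e^{-CL}$. Subtracting one of its points,

$$|Q_8\cap\lambda^{-1}Q_8|\ge e^{-CL}\ge e^{-C'L}|Q_8|.$$

**(c) Find the Gaussian.** Apply Lemma 2 with the norm divided by 8. It covers $A$ by $e^{CL^2}$ translates of an ellipse $E$ of area at most $e^{CL^2}/\mu_\lambda(CL)$. Let $E_0$ be the centered ellipse of area one homothetic to $E$. Then $E$ is covered by $C(1+|E|)$ translates of $E_0$. Hence some $A_0\subseteq A$ lies in a translate of $E_0$ and satisfies

$$|A_0|\ge e^{-CL^2}\mu_\lambda(CL).$$

By (B3), $\int_{2E_0}|V_f|\ge e^{-L}|A_0|$. Therefore $\int_{2E_0}|V_f|^2\ge e^{-2L}|A_0|^2/4$.

Write $E_0=\{\pi B(z)\le1\}$, where $B$ is a positive quadratic form of determinant one. Dilating $2^{1/4}e^{-\pi t^2}$ and multiplying by a quadratic phase gives a Gaussian $\gamma$ with $|V_\gamma|^2=e^{-\pi B}$. This is at least $e^{-4}$ on $2E_0$. Both parts of (B1) now give

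$$\sup_z|\langle W(z)\gamma,f\rangle|^2\ge\int|V_f|^2|V_\gamma|^2\ge\tfrac14e^{-4-2L}|A_0|^2.$$

Each $W(z)\gamma$ is a Gaussian. Enlarging the constant in $L$ yields the stated bound, and Lemma 3 gives the final assertion. ∎

## Appendix C: Proof of the Gaussian Feature Results

We use Maurey's sampling bound. If a Hilbert space vector is an average of vectors of norm at most $B$, then some average of $D$ of them lies within $B/\sqrt D$ of it.

Fix a site $i$, and choose $j$ such that $c=R_{ji}$ is transcendental. Let $\mathbf w$ be orthonormal coordinates perpendicular to both the $x_i$-axis and the $y_j$-axis. Complete them to orthonormal coordinates $(x_i,x',\mathbf w)$ and $(y_j,y',\mathbf w)$, related by a planar rotation with cosine $c$. Fixing $\mathbf w$ and then applying Cauchy–Schwarz gives, for unit $F$ and $G$,

$$\big|\big\langle f(x_i)F(x',\mathbf w),\ g(y_j)G(y',\mathbf w)\big\rangle\big|\le\mathcal O(f,g).\tag{C1}$$

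### 1. Proof of Theorem 2

Put $\delta=\|\Phi-\Psi\|$, $r=\chi^2$ and $\eta=\varepsilon/(2\sqrt N)$. Take $K=\max(r^{3/2}/\eta^2,\,1/|cs|)$ and $B=KM(K)$.

**(a) Project onto Gaussian combinations.** We have $\Phi\in L^2(\mathbb R)\otimes\mathcal E$, where $\mathcal E$ is a space of dimension at most $r$ of functions of the variables other than $x_i$. Let $\Gamma$ be the point nearest to $\Phi$ in the closed convex hull of

$$\{B\,\gamma\otimes e:\ \gamma\text{ a Gaussian},\ e\in\mathcal E,\ \|e\|\le1\},$$

and put $h=\Phi-\Gamma$. The nearest-point inequality says that $\operatorname{Re}\langle h,\Gamma'\rangle\le\operatorname{Re}\langle h,\Gamma\rangle$ for every $\Gamma'$ in this hull. Taking $\Gamma'=0$ and expanding $\|h+\Gamma\|^2=1$ gives $0\le\operatorname{Re}\langle h,\Gamma\rangle\le1/2$. It follows that

$$\|h\|\le1,\qquad\|h\|^2\le\operatorname{Re}\langle h,\Phi\rangle,\qquad|\langle h,\gamma\otimes e\rangle|\le\frac1{2B}.$$

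**(b) Bound the residual.** Since $h\in L^2(\mathbb R)\otimes\mathcal E$, it has a Schmidt decomposition $h=\sum_{k\le r}\sigma_kf_k\otimes e_k$. If $\sigma_k\ge1/K$, then $|\langle\gamma,f_k\rangle|\le1/(2M(K))$ for every Gaussian $\gamma$. Theorem 1 then gives $\mathcal O(f_k,g)<1/K$ for all unit $g$. Thus $\sigma_k\mathcal O(f_k,g)\le1/K$ for every $k$.

The Schmidt coefficients of $\Psi$ at site $j$ sum to at most $\sqrt r$. By (C1), $|\langle h,\Psi\rangle|\le r^{3/2}/K\le\eta^2$. Hence $\|h\|^2\le\delta\|h\|+\eta^2$, so $\|h\|\le\delta+\eta$.

**(c) Replace the features.** By Maurey's bound, $\Gamma$ is within $\eta$ of a combination of $\lceil4B^2/\eta^2\rceil$ terms $\gamma\otimes e$. Let $\Pi_i$ project site $i$ onto the span of these Gaussians. Then $\|\Phi-\Pi_i\Phi\|\le\delta+2\eta$.

Do this at every site, and put $\Phi'=\Pi_1\cdots\Pi_N\Phi$. The projections act on individual cores, so the bond dimension does not increase. They commute, so

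$$\|\Phi-\Phi'\|^2\le\sum_i\|\Phi-\Pi_i\Phi\|^2\le N(\delta+2\eta)^2.$$

This is the required error bound.

**(d) Random rotations.** For Haar-random $R$, take $j=i$. The variable $\lambda=R_{ii}^2$ has law $\mathrm{Beta}(\frac12,\frac{N-1}2)$, with density at most $C\sqrt{N/(\lambda(1-\lambda))}$. An interval of length $\ell$ therefore has probability at most $C\sqrt{N\ell}$.

With $J=CN^3/\beta^2$, the bound of Lemma 3 holds at all $N$ sites with probability at least $1-\beta$. On this event, $c^2s^2=\lambda(1-\lambda)\ge\mu_\lambda(2)\ge J^{-C}$. So $K$ is polynomial in $N\chi/(\varepsilon\beta)$, and

$$\log M(K)\le C\Big[\log\frac{N\chi}{\varepsilon\beta}\Big]^{2+2\alpha}.$$

Renaming $\alpha$ gives (1). ∎

### 2. Proof of Theorem 3

Put $\delta=\|P-\tilde P\|_1$, $r=\chi^4$ and $\eta=\varepsilon/6$. Integrating out $\mathbf w$ reduces the problem to two variables, with

$$P=p_1(x_1)p_2(x_2),\qquad\tilde P=\sum_{k\le r}g_k(y_1)G_k(y_2),$$

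where $p_1$ is the source to be approximated. By Auerbach's lemma, we may assume $\|g_k\|_1,\|G_k\|_1\le1$. Put $\nu_1=\sum|g_k|$ and $\nu_2=\sum|G_k|$, so that $\|\nu_j\|_1\le r$. Probabilities below refer to $P$.

**(a) Fix a length scale.** Let $\Omega_0=\{P\le2\nu_1(y_1)\nu_2(y_2)\}$. Outside this event we have $P\le2|P-\tilde P|$, so $\Omega_0$ has probability at least $1-2\delta$.

Each of the four ratios $\nu_j(y_j)/p_i(x_i)$ has expectation at most $r/|cs|$. With probability at least $1-\eta$, all four are at most $K_0=4r/(|cs|\eta)$. Let $\Omega$ be the intersection of this event with $\Omega_0$, and put $K=2K_0^2$. On $\Omega$, the values $p_1(x_1)$ and $p_2(x_2)$ are within a factor $K$ of each other.

By Fubini's theorem, we can fix an $x_2$ with $p_2(x_2)>0$ whose slice of $\Omega$ has probability at least $1-2\delta-\eta$. Dilate the plane so that $p_2(x_2)=1$, rescaling all one-variable factors as densities. This preserves $L^1$ distances and spans of Gaussians. The set

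$$S=\{1/K\le p_1\le K\}$$

now has $p_1$-mass at least $1-2\delta-\eta$.

**(b) Approximate $p_1$ by a function with integrable Fourier transform.** Let $U_j=\{\nu_j\le K^2\}$. The event $\mathbf y\in U_1\times U_2$ contains $\Omega\cap\{x_1\in S\}$, so it has probability at least $1-4\delta-2\eta$. Let $q$ be the $x_1$-marginal of $\tilde P\,1_{U_1\times U_2}$. Then

$$\|p_1-q\|_1\le5\delta+2\eta,\qquad\hat q(\xi)=\sum_k\widehat{g_k1_{U_1}}(c\xi)\,\widehat{G_k1_{U_2}}(-s\xi).$$

Each truncated factor has $L^2$ norm at most $K$. By Cauchy–Schwarz and Plancherel, $\|\hat q\|_1\le K^3$.

**(c) Concentrate $p_1$ on few intervals.** Let $S'\subseteq S$ have mass at least $2\delta+\eta$, and let $f$ be the normalization of $\sqrt{p_1}\,1_{S'}$. The event $\Omega_0\cap\{x_1\in S'\}$ has probability at least $\eta$, and $\sqrt{P\nu_1\nu_2}\ge P/\sqrt2$ on it. Take $F=\sqrt{p_2}$, and let $g,G$ be the normalizations of $\sqrt{\nu_1},\sqrt{\nu_2}$. This gives

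$$\mathcal O(f,g)\ge\frac{\eta}{\sqrt2\,r}\ge\frac1K.$$

By Theorem 1, some Gaussian has $|\langle\gamma,f\rangle|\ge1/M$, where $M=M(K)$.

Let $\sigma$ be the standard deviation of $|\gamma|^2$. Since $\|\gamma\|_\infty\le\sigma^{-1/2}$ and $\|f\|_1\le\sqrt K$, we have $\sigma\le KM^2$. By Chebyshev's inequality, $\gamma$ has norm at most $1/(2M)$ outside an interval $I$ of length $4KM^3$. Hence $\|f1_I\|\ge1/(2M)$, and $S'\cap I$ has mass at least $\eta/(4M^2)$.

Start from $S'=S$ and remove such intervals until the remaining mass is below $2\delta+\eta$. This uses at most $4M^2/\eta$ intervals. Their union $Z$ has $p_1$-mass at least $1-4\delta-2\eta$.

**(d) Sample Gaussians.** Let $Z'$ be the $(1/\eta)$-neighborhood of $Z$. Put $\phi(t)=e^{-\pi t^2}$ and $w=1_{Z'}*\phi$. Then $0\le w\le1$, and $w\ge1-\eta$ on $Z$. Therefore $\|p_1-qw\|_1\le9\delta+5\eta$. Moreover,

$$q(t)w(t)=\iint\hat q(\xi)\,1_{Z'}(u)\,e^{2\pi i\xi t}\phi(t-u)\,d\xi\,du$$

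is a superposition of Gaussians. Sample $D$ independent pairs $(\xi,u)$ with density proportional to $|\hat q(\xi)|1_{Z'}(u)$. Bounding the variance at each $t$, the expected $L^1$ error is at most

$$\|\hat q\|_1\sqrt{|Z'|/D}\int(1_{Z'}*\phi^2)^{1/2}\,dt\le CK^3|Z'|^{3/2}/\sqrt D.$$

The last step covers $Z'$ by at most $2|Z'|$ unit intervals. The error is at most $\eta$ for some $D\le(KM)^C$. This proves the theorem, and step (d) of the previous proof gives (1). ∎

## Appendix D: Proof of Optimality

### 1. Combs Need Many Gaussians

Let $\gamma_\theta$ be the real Gaussian proportional to $e^{-t^2/\theta^2}$. For a nonzero, finitely supported $w:\mathbb R\to[0,1]$, let $f_\theta$ be the normalization of $\sum_aw(a)\gamma_\theta(t-a)$. Write $\|w\|^2=\sum_aw(a)^2$.

**Lemma 5.** *If $D\le\|w\|^2/5$ and $\theta$ is sufficiently small, then every unit vector $v$ in a span of $D$ Gaussians satisfies $|\langle v,f_\theta\rangle|\le1/2$.*

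*Proof.* The coefficients of $v$ are unrestricted, so we first control cancellation between nearby Gaussians. Suppose their parameters stay in a compact set. We claim that

$$N_1(v):=\|tv\|^2+\|v'\|^2$$

is bounded by a constant multiple of $N_0(v):=\|v\|^2$.

Both quantities are real-analytic in the parameters and coefficients. Normalize the coefficients to a sphere. If the claim fails, the semianalytic set $\{0<N_0<uN_1\}$ has a point with $u=0$ in its closure. The curve selection lemma [20] gives an analytic arc, parametrized by $\tau\ge0$, which starts at this point and lies in the set for $\tau>0$. Along it, $v=\tau^k(v_*+O(\tau))$ in the norm $(N_0+N_1)^{1/2}$, with $v_*\ne0$. Then $N_0/N_1$ does not tend to zero, a contradiction. The claim shows that the unit vectors in these spans form a precompact subset of $L^2$.

Translations, modulations, dilations and multiplication by quadratic phases generate a unitary group. Up to scalar phases, it acts simply transitively on Gaussians. The overlap of two Gaussians never vanishes, and it tends to zero when one is fixed and the parameters of the other leave every compact set. Since Gaussians span a dense subspace, every sequence in the group has a subsequence that either converges in the group or tends weakly to zero.

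Now let $\theta_n\to0$, and let $v_n$ be unit vectors in spans of $D$ Gaussians. Pass to a subsequence, and group these Gaussians into clusters whose relative group elements converge. By precompactness, the contributions of different clusters are asymptotically orthogonal, and hence bounded. Along a further subsequence,

$$v_n=\sum_{k\le D}U_{n,k}u_k+o(1),$$

with fixed $u_k\in L^2$ and group elements $U_{n,k}$.

For each $k$ and $a$, we may assume that $U_{n,k}^{-1}\gamma_{\theta_n}(\cdot-a)$ either converges to a Gaussian or tends weakly to zero. For fixed $k$, convergence occurs for at most one $a$, because distinct peaks become orthogonal. So $v_n$ is asymptotically orthogonal to all but $D$ peaks, and

$$\limsup_n|\langle v_n,f_{\theta_n}\rangle|\le\sqrt D/\|w\|<1/2.$$

This proves the lemma. ∎

### 2. Proof of Theorem 4

Let $\omega_1,\dots,\omega_n$ be real numbers that are linearly independent over $\mathbb Q$, and let $H$ be a positive integer. Define

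$$w\Big(\sum_km_k\omega_k\Big)=\prod_k\Big(1-\frac{|m_k|}H\Big)_+\qquad(m\in\mathbb Z^n),$$

and set $w=0$ elsewhere. This function is positive definite on the discrete group $\mathbb R$. It satisfies $w(0)=1$ and $\|w\|^2\ge(2H/3)^n$.

Take $\Phi=\prod_if_\theta(x_i)$. By Lemma 5, when $\theta$ is small, $\Phi$ is at distance at least $\sqrt3/2$ from every MPS with $D\le\|w\|^2/5$ Gaussian features per site. It remains to bound its bond dimension in the frame $\mathbf y$.

Let $Y_j$ be the $j$-th coordinate projection of $R(\operatorname{supp}w)^N$. Products of equal-width Gaussians are rotation invariant, so

$$\Phi\propto\sum_{\mathbf b\in Y_1\times\cdots\times Y_N}T(\mathbf b)\prod_j\gamma_\theta(y_j-b_j),\qquad T=w^{\otimes N}\circ R^{-1}.$$

By Bochner's theorem, $T$ is an average of characters of the discrete group $\mathbb R^N$. Each character restricts to a product tensor of squared norm $\prod_j|Y_j|$. The peaks become orthonormal as $\theta\to0$. By Maurey's bound, $\Phi$ is therefore within $\delta$ of a unit MPS in the frame $\mathbf y$ with

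$$\chi\le\left\lceil\frac{C\prod_j|Y_j|}{\delta^2(2H/3)^{nN}}\right\rceil.\tag{D1}$$

**(a) Algebraic rotations.** Let the $\omega_k$ be a basis of the number field generated by the entries of $R$. Each $R_{ji}\omega_k$ is a rational combination of this basis, so $|Y_j|\le C_RH^n$. The bound (D1) is then independent of $H$, while $\|w\|\to\infty$ as $H\to\infty$.

**(b) Transcendental rotations of the plane.** The number $t=s/c$ is transcendental. Take $\omega_k=t^{k-1}$ and $H=2^n$. Since $y_1=c(x_1+tx_2)$ and $y_2=c(x_2-tx_1)$, we have $|Y_j|\le(4H)^{n+1}$. Thus (D1) gives $\chi\le C\,144^n/\delta^2$ for large $n$, whereas

$$\log\|w\|^2\ge n^2\log2-O(n).$$

Given a large $\chi$, choose the largest $n$ with $C\,144^n/\delta^2\le\chi$. Since $\log2/(\log144)^2>1/40$, the result follows. ∎
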